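\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newenvironment{proof}{\noindent{\bf Proof.~}}{\hfill$\Box$\medskip}

\newcommand{\CP}{{\cal P}}
\newcommand{\CH}{{\cal H}}
\newcommand{\Ot}{\tilde O}
\newcommand{\sat}{\text{\it sat}}
\newcommand{\nx}{\text{\it next}}
\newcommand{\lt}{{\triangleleft}}
\newcommand{\rt}{{\triangleright}}

\title{The Complexity of Optimal Contiguous Partitioning\\ for LZ77 Table Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how quickly a table of $m$ rows and $n$ columns can be divided optimally into intervals of columns, where the cost of an interval is the number of phrases in the LZ77 parsing (with unbounded window) of its rows. The dynamic program used by Buchsbaum, Fowler, and Giancarlo [SODA'02] performs $\Theta(n^3)$ column compressions and takes $\Theta(mn^3)$ time. We determine how far it can be improved. Over large alphabets, any algorithm that sees only the compressed sizes of sets of columns needs $\Omega(n^3)$ column compressions. An algorithm that reads the table can do better: we adapt recent work on dynamic strings to obtain $\Ot(mn^{8/3})$ time. Our main result is that the exponent $8/3$ is optimal under the Strong Exponential Time Hypothesis. This holds for $m=\lfloor n^\alpha\rfloor$ with any fixed $\alpha>0$, for tables of bytes, and even if a small polynomial additive error is allowed.
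\end{abstract}

\section{Introduction}

\subsection{Contiguous Partitioning}

A table of fixed-length records often compresses much better if its columns are first divided into intervals and each interval is compressed on its own, in row-major order. Buchsbaum et al.~\cite{pzip} introduced this method. Buchsbaum, Fowler, and Giancarlo \cite{bfg} developed its theory and added a step that reorders the columns.

The expensive part of the method is choosing the intervals. The dynamic program that finds the best choice compresses every interval once, for a total of $\Theta(n^3)$ column compressions on a table of $n$ columns. On one table of 932 columns it ran for nearly two days, whereas the tour used for reordering was found in half a minute \cite{bfg}. Two greedy algorithms reduce the work to $\Theta(n^2)$ and $\Theta(n)$ column compressions, but they are proved optimal only under idealized assumptions \cite{bfg}.

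Ferragina, Nitto, and Venturini \cite{fnv} single out the efficient computation of optimal partitions as an open problem. They give a near-linear time approximation scheme for partitioning a text, with costs given by entropy-based estimates. For tables under LZ77, we know of no earlier superlinear lower bound, and of no exact algorithm that is polynomially faster than the dynamic program on tables with at least as many rows as columns. The MAX-SNP hardness results of Buchsbaum, Fowler, and Giancarlo do not apply, because they depend on reordering.

\subsection{LZ77 at Row Boundaries}

When an interval of a table with $m$ rows gains a column, its row-major string changes in only $m$ places, namely where one row meets the next. One may hope to update the LZ77 parsing instead of recomputing it.

The obstacle is that LZ77 is sensitive to local changes. There are about $k^2$ substrings of length at most $k$ that straddle a given point. A later stretch of about $k^3$ symbols can use each of them once, so a single edit can change the cost of a string of length $N$ by about $N^{2/3}$. Constructions of this kind appear in the work of Akagi, Funakoshi, and Inenaga \cite{afi} and of Blocki, Lee, and Yepes Garcia \cite{bly}. Boneh, Golan, and Kraus \cite{bgk}, building on Bannai, Charalampopoulos, and Radoszewski \cite{bcr}, maintain the parsing in $\Ot(N^{2/3})$ time per edit. They also show this to be optimal under the Strong Exponential Time Hypothesis (SETH). Applied directly, their data structure finds an optimal partition in $\Ot(m^{5/3}n^{8/3})$ time, which beats the dynamic program when $m$ is well below $\sqrt n$.

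Their lower bound concerns freely chosen edits, and it does not transfer to tables. Here all $\Theta(n^2)$ strings are determined by one static input. Moving an end of the interval merely slides the text on one side of each row boundary. If we planted a separate context of length $k=n^{1/3}$ at each possible end, we would have room for only $(n/k)^2$ intervals, and the resulting bound would be just $(n/k)^2\cdot mk^2=mn^2$. Moreover, a partitioning algorithm need not evaluate every interval. It must only minimize a sum of costs.

\subsection{Method and Results}

We measure cost in LZ77 phrases, as do the complexity results of Buchsbaum, Fowler, and Giancarlo. In Section \ref{sec:tools} we develop tools for counting phrases, and we build a table that forces a partition to have three classes while leaving its two cuts free to move.

In Section \ref{sec:alg} we find an optimal contiguous partition in $\Ot(mn^{8/3})$ time (Theorem \ref{th:alg}). The algorithm is a modest adaptation of that of Boneh, Golan, and Kraus, and we include it to show that our main lower bound is tight.

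In Section \ref{sec:box} we prove unconditionally that no such speedup is available to algorithms that, like the dynamic program and the greedy algorithms, learn only compressed sizes. Over alphabets of polynomial size, they need $\Omega(n^3)$ column compressions (Theorem \ref{th:box}).

Section \ref{sec:seth} contains the main result. Under SETH, no algorithm runs in $O(mn^{8/3-\varepsilon})$ time, even over 33 symbols and with $m=\lfloor n^\alpha\rfloor$ for any fixed $\alpha>0$ (Theorem \ref{th:seth}). We overcome the sliding of contexts by making rows periodic. A row boundary in the interval $[i,j]$ then supplies $k^2$ chosen words exactly when $i$ and $j$ have prescribed residues. The positions of the two cuts thus encode part of a truth assignment, and the parsing tests about $mn^{2/3}$ ways of completing it. We keep all other costs independent of the cuts to within an additive constant. Section \ref{sec:conc} lists open problems.

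\section{Partitions of Tables and New Intervals}
\label{sec:tools}

An interval $[p,q]$ of positions of a string $S$ is {\em old} if $S[p..q]$ also has an occurrence that starts before $p$, and {\em new} otherwise. The two occurrences may overlap. LZ77 \cite{lz77} parses $S$ from left to right. Each phrase is the shortest new interval that starts at the current position or, if there is none, the rest of $S$. Let $z(S)$ be the number of phrases.

Let $T$ be a table of $m$ rows and $n$ columns, and let $T[i,j]$ be the string obtained by reading columns $i,\ldots,j$ in row-major order. A {\em contiguous partition} $\CP$ divides the columns into intervals, called {\em classes}. Its cost is $\CH(\CP)=\sum_{[i,j]\in\CP}z(T[i,j])$. All partitions below are contiguous. We study Problem 2.1 of \cite{bfg} with this cost.

\begin{problem}\label{prob}
Given $T$, find a contiguous partition of minimum cost.
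\end{problem}

Logarithms are binary, and $\Ot(\cdot)$ hides factors polylogarithmic in $mn$.

\subsection{Counting Phrases}

A {\em packing} of $S$ is a family of disjoint new intervals. A set of positions {\em pierces} $S$ if it meets every new interval. The {\em gaps} of a set of positions are the maximal intervals that avoid it. Since subintervals of old intervals are old, a set pierces $S$ if and only if all its gaps are old. Let $\zeta(S)$ be the size of a largest packing. The following facts are standard in substance; see, e.g., \cite{inenaga,lz76}.

\begin{lemma}\label{lem:dual}
The smallest set piercing $S$ has size $\zeta(S)$, and this is the number of new phrases of $S$. Hence $\zeta(S)\le z(S)\le\zeta(S)+1$. If $X$ and $Y$ have no symbol in common, then $\zeta(XY)=\zeta(X)+\zeta(Y)$.
\end{lemma}
\begin{proof}
No packing is larger than a piercing set. The new phrases form a packing, and their last positions pierce $S$, so both are optimal. Only the last phrase can be old. For the final claim, packings of $X$ and $Y$ combine into one of $XY$. So do piercing sets, since every set piercing $Y$ contains its first position.
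\end{proof}

Write $\zeta_T(\CP)=\sum_{[i,j]\in\CP}\zeta(T[i,j])$. By Lemma \ref{lem:dual}, this quantity is additive when tables over disjoint alphabets are stacked vertically.

We will need strings whose cost does not depend on the width of a class. Fix a string $X$ and a set $\Gamma$ of symbols, none of which appears twice in a row in $X$. A {\em stretch} of $X$ is formed by choosing $g\ge2$ and replacing every occurrence of each $\gamma\in\Gamma$ by $\gamma^g$. If the first symbol of $X$ is in $\Gamma$, its run may also be longer than $g$.

\begin{lemma}\label{lem:stretch}
All stretches of $X$ have the same value of $\zeta$. If $X$ ends in a symbol of $\Gamma$, then shortening or deleting the last run of a stretch lowers $\zeta$ by 0 or 1.
\end{lemma}
\begin{proof}
Call the image of a symbol of $X$ a {\em piece}. Let $L$ be a minimal new interval of length at least two. By minimality, $L$ contains no first occurrence of a symbol. It does not lie within one piece. Indeed, if it began after the first position of that piece, it would occur one position earlier, and otherwise it would occur in an earlier piece with the same symbol. It also avoids an initial run of a symbol of $\Gamma$, since the symbol following that run is a first occurrence.

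Suppose that $L$ ends with $y\gamma^h$, where $\gamma\in\Gamma$, $y\ne\gamma$, and $2\le h\le g$. Without its last symbol, $L$ has an earlier occurrence. That occurrence extends by one symbol, because all runs of $\gamma$ have length at least $g$. This makes $L$ old, a contradiction. The same argument applies at the left end. So $L$ runs from the last position of one piece to the first position of a later piece.

An interval of this form is new if and only if the corresponding interval of $X$ is new, as the boundaries between pieces can be read from its content. New intervals of length one are the first positions of the pieces that come from first occurrences in $X$. These two kinds of new intervals include all the minimal ones. Which of them intersect is the same in every stretch, since the first and last positions of a piece differ exactly when its symbol is in $\Gamma$. This proves the first claim.

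Truncating a string cannot raise $\zeta$. Conversely, a set piercing the truncated stretch, together with the first deleted position, pierces the whole stretch.
\end{proof}

\subsection{Forcing Three Classes}

In both lower bounds $n=11u$, and the columns form five {\em zones}:
\[
F_1=(0,3u],\quad I=(3u,4u],\quad F_2=(4u,7u],\quad J=(7u,8u],\quad F_3=(8u,11u].
\]
A partition is {\em standard} if it equals $\CP_{ij}=\{[1,i-1],[i,j],[j+1,n]\}$ for some $i\in I$ and $j\in J$.

\begin{lemma}\label{lem:force}
For every sufficiently large integer $K$ and every $u\ge\log^2K$, there are a number $B_1$ and a table $T_1$, with $O(K\log^3K)$ rows and 18 symbols, such that:
\begin{itemize}
\item[(1)] $B_1-4\le\zeta_{T_1}(\CP)\le B_1$ if $\CP$ is standard;
\item[(2)] $\zeta_{T_1}(\CP)\ge B_1+Kt$ if $\CP$ has $t$ classes and is not standard.
\end{itemize}
The table can be written down in time nearly linear in its size.
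\end{lemma}
\begin{proof}
Put $p=8K$, $h=\lceil\log p\rceil$, and $q=\lceil h\sqrt p\,\rceil<p$. Let $C_r$ list the numbers $0,\ldots,r-1$, each written in $h$ bits and followed by a separator. We stack three sections over disjoint alphabets.

The first section charges for every class. Let $X$ be $C_p$ with a fourth symbol inserted after each symbol, and let row $r$ be $X[r]^n$. In any class, the rows of each number together with its separator form a new interval, since an earlier occurrence would have to align the separators. So every class has $\zeta\ge p$. By Lemma \ref{lem:stretch}, all classes of width at least two have the same value $\tau$. Piercing the first position of each row shows that $\tau\le2(h+1)p$.

The second section separates columns $3u$ and $4u$. Its top row consists of a filler symbol. Below that row, column $3u$ spells $(C_q)^{q+1}$, column $4u$ spells $(C_{q+1})^q$ over three other symbols, and all other cells hold filler. These rows form $q(q+1)$ groups of $h+1$ rows, and the groups hold distinct pairs of numbers. In a class containing both columns, each group is new, again by alignment of separators. Such a class has $\zeta\ge q^2$.

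A class of a standard partition that contains neither column has $\zeta=1$. If it contains one of them and has width $w$, its string is a stretch of a fixed string, with $\Gamma$ the filler and $g=w-1$, whose last run may be shortened or deleted. Lemma \ref{lem:stretch} determines its $\zeta$ to within one. This value is $O(qh)$, since it suffices to pierce the first position and the cells in the first period of the column. The third section treats columns $7u+1$ and $8u+1$ in the same way. Thus (1) holds with
\[
B_1=3\tau+O(qh)\le3\tau+p/2\le7(h+1)p.
\]

Now let $\CP$ be nonstandard. If no class starts in $I$, or none ends in $J$, then $\zeta_{T_1}(\CP)\ge q^2+tp\ge B_1+tp$. Otherwise $\CP$ refines a standard partition, and $t\ge4$. If three of its classes have width at least two, the first section contributes at least $3\tau+(t-3)p\ge B_1+tp/8$. If not, some class of the standard partition has been split into single columns. Then $t\ge3u\ge14(h+1)$, and the first section contributes at least $tp\ge B_1+tp/2$.
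\end{proof}

\section{An Algorithm for Contiguous Partitioning}
\label{sec:alg}

We use the following result of Boneh, Golan, and Kraus.

\begin{lemma}[{\cite[Lemma 7]{bgk}}]\label{lem:bgk}
A string $S$ can be maintained under insertions and deletions of symbols so that, given two intervals of $S$, one can find the leftmost occurrence of the content of the first within the second, or report that there is none. Updates and queries take polylogarithmic time.
\end{lemma}

Let $\nx(p)$ be the position following the shortest new interval that starts at $p$, or $|S|+1$ if there is no such interval. Lemma \ref{lem:bgk} and binary search give $\nx(p)$ in $\Ot(1)$ time. Earlier algorithms \cite{bcr,bgk} maintain the entire tree formed by such pointers. We need only one phrase count for every $m$ insertions, so we store just the short pointers and compute the long ones on demand. The positions that we update correspond to the light and super light indices of \cite{bgk}.

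\begin{lemma}\label{lem:short}
For any $k\ge1$, an initially empty string $S$ can be maintained in amortized $\Ot(k^2)$ time per insertion so that $z(S)$ can be computed in amortized $\Ot(1+|S|/k)$ time.
\end{lemma}
\begin{proof}
Positions are nodes of a balanced tree, so they keep their identities under insertions. We maintain a forest on the positions and the sentinel $|S|+1$, using link-cut trees \cite{st}. Position $p$ has parent $\nx(p)$ if a new interval of length at most $k$ starts at $p$, and it is a root otherwise.

To compute $z(S)$, start at position 1. Move to the root of the current tree, counting the edges traversed. Unless this root is the sentinel, count one more phrase, move to its $\nx(\cdot)$, and repeat. Each phrase of the latter kind is longer than $k$ or is the last phrase, which gives the time bound.

Suppose an insertion changes $XY$ to $X\sigma Y$. Call the inserted position and the last $k$ positions of $X$ {\em near}. The other positions of $X$ keep their parents or remain roots. Suppose that the edge out of a position $p$ of $Y$ changes. Then some string $U$ of length at most $k$ starting at $p$ is old in one version and new in the other. An earlier occurrence of $U$ can lie neither within $X$ nor within $Y$, so it starts at a near position. Furthermore, $p$ is the leftmost occurrence of $U$ in $Y$. There are $O(k^2)$ choices for $U$. We locate their leftmost occurrences in $Y$ by Lemma \ref{lem:bgk}, querying both before and after the insertion. We then recompute the edges out of these positions and out of the near ones.
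\end{proof}

\begin{theorem}\label{th:alg}
Problem \ref{prob} can be solved in $\Ot(mn^{8/3})$ time.
\end{theorem}
\begin{proof}
Take $k=\lceil n^{1/3}\rceil$. For each $i$, build $T[i,i],T[i,i+1],\ldots,T[i,n]$ in turn. Each step takes $m$ insertions and one phrase count, hence $\Ot(mk^2+mn/k)=\Ot(mn^{2/3})$ time. With all the interval costs known, the usual recurrence $E[0]=0$, $E[j]=\min_{i\le j}\{E[i-1]+z(T[i,j])\}$ gives an optimal partition in $O(n^2)$ further time.
\end{proof}

\section{Complexity with a Black-Box Compressor}
\label{sec:box}

A {\em batch} is an ordered subset of the columns \cite{bfg}. A {\em black-box} algorithm can access the table only by naming a batch and receiving the number of phrases in its row-major string. A batch of $w$ columns counts as $w$ column compressions.

We hide the optimal partition in a row boundary. A {\em blank} is a cell whose symbol appears nowhere else in the table. Every piercing set contains all the blanks. For each $(i,j)\in I\times J$ we form a {\em block}, using three private symbols $x$, $y$, and $x'$ and the following kinds of rows.
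\begin{itemize}
\item $N$ is entirely blank.
\item $A$ has $x$ in column $j$, and $A'$ has $x'$ in column $i$. Their other cells are blank.
\item $Y$ is $y^n$. For $c\in F_2$, the row $Y_c$ is $Y$ with a blank in column $c$.
\end{itemize}
The block is a sequence of triples of rows, each followed by a blank row. It begins with $(A,Y,N)$, then $(N,Y,A')$, and then $(A,Y_c,A')$ for every $c\in F_2$. An {\em ordinary} block ends with $(A,Y,A')$ and $(N,Y,N)$. A {\em special} block ends instead with $(A,Y,N)$ and $(N,Y,A')$.

\begin{lemma}\label{lem:block}
Consider the block for $(i,j)$. If a batch begins with $i$, ends with $j$, and contains $F_2$, then its $\zeta$ is larger by one in the ordinary block than in the special block. For every other batch the two values agree. On the special block, the total $\zeta$ of any standard partition is the number of blanks plus five.
\end{lemma}
\begin{proof}
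The two versions have equally many blanks in each column. Let the batch have $w$ columns. A maximal blank-free interval of the last two triples already occurs in the first two, unless it is $xy^wx'$. That string arises only in the ordinary block, and only if the batch begins with $i$ and ends with $j$. If the batch omits some $c\in F_2$, the string occurs earlier in $(A,Y_c,A')$. Otherwise it is new, and piercing its $x$ is enough.

For the last claim, the first occurrences of $x$, $x'$, and $y$ in the three classes account for $1+1+3$ positions. Each is a new interval. Once they and the blanks are pierced, the gaps in the first two triples are old runs of $y$, and every later gap occurs in the first two triples.
\end{proof}

\begin{theorem}\label{th:box}
For $n$ a multiple of 11, a black-box algorithm that solves Problem \ref{prob} with probability at least $1/2$ performs $\Omega(n^3)$ column compressions in the worst case, on tables with $O(n^3)$ rows over an alphabet of polynomial size.
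\end{theorem}
\begin{proof}
Take $T_1$ from Lemma \ref{lem:force} with $K=26u^2$. Below it stack five ordinary blocks for every pair in $I\times J$, all over disjoint alphabets. Call the result $T^\emptyset$, and obtain $T^{ij}$ by making the five blocks for $(i,j)$ special. The last row is blank, so $z=\zeta$ for every batch.

Let $b$ be the number of blanks in the blocks. On $T^{ij}$, the partition $\CP_{ij}$ costs at most $B_1+b+25u^2$. Every other standard partition costs at least $(B_1-4)+b+25u^2+5$, and every nonstandard one at least $B_1+b+26u^2$. So $\CP_{ij}$ is the unique optimum.

A deterministic algorithm limited to $u^3$ column compressions names at most $u^2/3$ batches containing $F_2$ when run on $T^\emptyset$. By Lemma \ref{lem:block}, it behaves identically on all but at most $u^2/3$ of the tables $T^{ij}$. It is therefore correct on at most $u^2/3+1$ of these $u^2$ tables. Averaging gives the result for randomized algorithms.
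\end{proof}

\section{Complexity with Full Access to the Table}
\label{sec:seth}

SETH \cite{ip,ipz} states that for every $\eta>0$ there is a $\kappa$ such that satisfiability of $\kappa$-CNF formulas on $\nu$ variables cannot be decided in $O(2^{(1-\eta)\nu})$ time. Our reduction is deterministic, so it also covers randomized algorithms if SETH is assumed for them. It combines the splitting of variables used by Williams \cite{williams} with the classical encoding of assignments by residues \cite{sm}.

\subsection{From Formulas to Strings}

Fix $\kappa$, and let $\lambda$ be a large integer. Let $\varphi$ be a $\kappa$-CNF formula with $D$ distinct clauses, whose variables are divided into four sets with
\[
|V_1|=|V_2|=3\lambda,\qquad |V_3|=O(\lambda),\qquad |V_4|=2\lambda .
\]
Put $G=2^{|V_3|}$, $k=2^\lambda$, and $\ell=\lambda^2$. Call a quantity {\em small} if it is $2^{O(\sqrt\lambda)}$. Both $D$ and $\ell$ are small. The two cuts will choose assignments to $V_1$ and $V_2$. The rows will range over assignments to $V_3$, and the positions within a row over assignments to $V_4$.

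Let $\beta=\lceil\sqrt\lambda\,\rceil$. Divide each of $V_1$ and $V_2$ into $3\beta$ groups of at most $\beta$ variables. Choose distinct primes $p_1,\ldots,p_{3\beta}$ between $2^\beta$ and $2^{\beta+1}$, which exist by the prime number theorem. Their product is $k^3$ times a small factor. A pair of integers $(i,j)$ assigns the low-order bits of $i\bmod p_r$ to the $r$'th group of $V_1$, and those of $j\bmod p_r$ to the $r$'th group of $V_2$. We will take $u\ge\prod_rp_r$. By the Chinese remainder theorem, every assignment to $V_1\cup V_2$ then arises from a pair in $I\times J$. Let $\sat(i,j)$ be the number of assignments to $V_3\cup V_4$ that satisfy $\varphi$ together with the assignment of $(i,j)$.

A {\em gate} $e$ is a pair consisting of an assignment to $V_3$ and a clause. We say that $(i,j)$ {\em opens} $e$ if its assignment makes some literal of the clause true. Let $Q_e$ be $\ell+1$ times the product of the primes whose groups meet the clause. There are at most $\kappa$ such primes, so $Q_e$ is small. Whether $(i,j)$ opens $e$ depends only on $i$ and $j$ modulo $Q_e$.

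Give the gates distinct numbers below $2^\ell$. Let $P_e$ be the number of $e$, written in $Q_e-1$ bits, followed by $\lt$. Let $R_e=\rt\,{*}^{Q_e-1}$. We call $0,1,\lt$ {\em left letters} and $\rt,*$ {\em right letters}. Note that the $\ell$ bits preceding a $\lt$ identify the gate. The {\em words} of $e$ are
\[
W_e(a,b)=P_e^{\,a}R_e^{\,b},\qquad 1\le a,b\le k .
\]
Each word contains $\lt\rt$ exactly once, and we call this $\lt$ its {\em center}.

Identify the assignments to $V_4$ with the pairs $(a,b)$. For an assignment $c=(v,a,b)$ to $V_3\cup V_4$, let $e_1,\ldots,e_d$ be the gates that pair $v$ with a clause in which $c$ makes no literal true, and write $d_c=d$. We assume that every $d_c\ge1$, since otherwise $\varphi$ is plainly satisfiable. The {\em test} for $c$ is
\[
W_{e_1}(a,b)\;\$\;W_{e_2}(a,b)\;\$\cdots\$\;W_{e_d}(a,b).
\]
Thus $\sat(i,j)$ is the number of tests all of whose gates are opened by $(i,j)$.

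A {\em marker} is a string $\#\sigma\sigma\#$, where $\sigma$ is an $\ell$-bit serial number used for no other marker. Its {\em halves} are $\#\sigma$ and $\sigma\#$, and its {\em interior} is $\sigma\sigma$. We use two kinds, test markers and control markers. Each kind has its own symbol $\#$ and its own two digits, distinct from all the symbols above.

The {\em test string} of $v$ lists the tests for $(v,a,b)$ in lexicographic order of $(a,b)$, with a test marker before each test and after the last. Its length is at most $k^3$ times a small factor. Let $u$ be the maximum of $\prod_rp_r$, the lengths of the test strings, and the numbers $Q_e^2+kQ_e$. Then
\[
n=11u=2^{3\lambda+O(\sqrt\lambda)} .
\]

\subsection{The Table}

The table $T_0$ consists of a dictionary, followed by control blocks, followed by test rows. Unspecified cells hold a filler $\circ$, and a row of filler is called {\em empty}. We describe the three portions from the bottom up.

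\begin{description}
\item[Test rows.] Each test string has its own row, in which it starts at the first column of $F_2$. An empty row follows each test row.

\item[Control blocks.] For each gate $e$, list the pairs of residues $(\rho,\rho')$ modulo $Q_e$ that open $e$. The $s$'th pair contributes a block of four rows. The blocks of $e$ appear in order of increasing $s$, and all their markers are control markers.
\begin{enumerate}
\item The first row ends with a marker.
\item In the second row, columns $(6u-s,8u]$ hold a substring of $P_eP_e\cdots$, aligned so that $\lt$ falls in the columns congruent to $\rho'$. A marker adjoins it on each side.
\item In the third row, columns $(3u,5u]$ hold a substring of $R_eR_e\cdots$, aligned so that $\rt$ falls in the columns congruent to $\rho$. A marker adjoins it on each side.
\item The fourth row begins with a marker.
\end{enumerate}

\item[Dictionary.] The dictionary begins with four empty rows. Then come the {\em entries}, one to a row, each followed by an empty row. Entries are padded on the right to length $3u$ with a new symbol $\bullet$.

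The {\em heavy} entries come first and are written in $F_2$ only. There is one for each test string, obtained by replacing every $\#$ and every center by $\bullet$.

The {\em light} entries are written in each of $F_1$, $F_2$, and $F_3$. They are the interiors of the control markers and, for each gate $e$, the prefixes of length $3u$ of $P_eP_e\cdots$ and $R_eR_e\cdots$.
\end{description}

Every marker lies within one of $F_1$, $F_2$, and $F_3$. There are at most $GD\max_eQ_e^2$ control blocks, so $T_0$ has $G\cdot2^{O(\sqrt\lambda)}$ rows. It uses 14 symbols.

\subsection{Parsing the Table}

The first lemma applies to any class, whether or not it belongs to a standard partition.

\begin{lemma}\label{lem:words}
The following hold in $T_0[i,j]$ for those intervals of a test row that lie within columns $[i,j]$.
\begin{itemize}
\item[(1)] Both halves of a marker are new.
\item[(2)] A word together with an adjacent $\$$ is new.
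\item[(3)] If a word of $e$ is old, then $(i,j)$ opens $e$. The converse holds when $i\in I$ and $j\in J$.
\end{itemize}
\end{lemma}
\begin{proof}
The rows adjacent to a test row contain no symbol of any test string. The $\#$ of a test marker appears only in test rows, so (1) follows from the uniqueness of serial numbers.

Consider an earlier occurrence of $W_e(a,b)$. The pair $\lt\rt$ occurs within a row only at a center in a test row. It can cross a row boundary only between the second and third rows of a control block, since at every other boundary one of the two rows has no left or right letters.

Suppose the pair is at a center. Words are delimited by $\$$ and $\#$, so the occurrence lies inside a word $W_{e'}(a',b')$. The bits before the center show that $e'=e$, and hence $a'\ge a$ and $b'\ge b$. All words of $e$ lie in one row, where they are distinct and in lexicographic order. So this occurrence is not earlier.

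The pair therefore joins the second and third rows of a control block. The whole occurrence lies in those two rows, because the first and fourth have no left or right letters. No row of the block contains $\$$, which proves (2). The bits before the $\lt$ show that the block belongs to $e$. Its second row has $\lt$ in column $j$, and its third has $\rt$ in column $i$. Hence its residues are those of $(i,j)$, and $(i,j)$ opens $e$.

Conversely, let $(i,j)\in I\times J$ open $e$, and take the block of $e$ with these residues. Within $[i,j]$, its second row ends with $P_e^k$ and its third begins with $R_e^k$, because $u\ge kQ_e$. Every word of $e$ occurs across this boundary.
\end{proof}

\begin{lemma}\label{lem:test}
Let the test for $c$ lie within columns $[i,j]$. Let $f=d_c-1$ if $(i,j)$ opens all of its gates, and $f=d_c$ otherwise. Then the test contains $f$ disjoint new intervals of $T_0[i,j]$. If $i\in I$ and $j\in J$, then some $f$ positions of the test cut it into old intervals.
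\end{lemma}
\begin{proof}
Write the test as $W_1\$\cdots\$W_d$. By Lemma \ref{lem:words}, the $d-1$ intervals $W_1\$,\ldots,W_{d-1}\$$ are new. If the gate of $W_r$ is not opened, then
\[
W_1\$,\ \ldots,\ W_{r-1}\$,\quad W_r,\quad \$W_{r+1},\ \ldots,\ \$W_d
\]
are $d$ disjoint new intervals.

Now let $i\in I$ and $j\in J$. If all the gates are opened, then all the words are old, and we choose the $d-1$ symbols $\$$. Otherwise we choose the $d$ centers. The intervals that remain occur in a heavy entry.
\end{proof}

A test thus saves one phrase exactly when it completes a satisfying assignment. We show next that the rest of the cost is essentially independent of the cuts.

\begin{lemma}\label{lem:standard}
There is a number $B_0$ such that $\zeta_{T_0}(\CP_{ij})=B_0-\sat(i,j)+O(1)$ for all $i\in I$ and $j\in J$. The implied constant is absolute.
\end{lemma}
\begin{proof}
Consider the class containing $F_r$, and let $w$ be its width. Its string begins with at least $4w$ fillers. The entries written in $F_r$ follow, separated by runs of exactly $g=2w-3u$ fillers, and the dictionary ends with at most $g$ fillers. By Lemma \ref{lem:stretch}, this prefix has $\zeta$ equal to $Z_r$ or $Z_r-1$, for some $Z_r$ independent of $i$ and $j$. Take an optimal packing and an optimal piercing set of the prefix. Add to the piercing set the last position of the prefix and the first position of the run of fillers that ends the rest of the class. We now extend the packing and the piercing set by equal amounts.

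For each marker, pack its two halves and pierce its two symbols $\#$. The halves of test markers are new by Lemma \ref{lem:words}. Those of control markers are new because no marker is cut, serial numbers are unique, and the dictionary has no $\#$. The interior of each marker occurs in the dictionary and is old. What remains are intervals delimited by markers or by the end of the dictionary. They are of four kinds.

\begin{enumerate}
\item A run of fillers. Apart from the final run, which we have pierced, it is shorter than $4w$ and hence old.

\item In the first class, columns $(3u,i-1]$ of the third row of a control block, which are followed directly by the marker of the fourth row. In the last class, columns $(j,8u]$ of the second row, which are preceded directly by the marker of the first row. Each such interval is empty or occurs in a light entry.

\item In the middle class, a string $XY$, where $X$ is columns $(6u-s,j]$ of the second row of the $s$'th block of a gate $e$, and $Y$ is columns $[i,5u]$ of the third row. Both $X$ and $Y$ have length at most $3u-Q_e$, so both occur in light entries. Piercing the last position of $X$ therefore suffices.

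We claim that $XY$ is new, so that it can be packed. In the dictionary, no left letter is followed by a right letter. An earlier occurrence would thus make $X$ a suffix of the corresponding string $X'$ of an earlier control block. Since $X$ contains $P_e$, that block also belongs to $e$. Its index is then less than $s$, so $|X'|<|X|$, a contradiction.

\item In the middle class, a test. Lemma \ref{lem:test} provides equally many intervals to pack and positions to pierce.
\end{enumerate}

Each control block contributes six markers and one string $XY$, for a total of 13. If there are $N_b$ control blocks and $N_t$ test markers, the lemma holds with
\[
B_0=Z_1+Z_2+Z_3+13N_b+2N_t+\sum_c d_c .
\]
\end{proof}

Nonstandard partitions may be cheaper, but their saving per class is not much more than the number of rows. This lets us apply Lemma \ref{lem:force} without making the table much taller.

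\begin{lemma}\label{lem:robust}
There is a bound $K=G\cdot2^{O(\sqrt\lambda)}$ such that, if $\varphi$ is unsatisfiable, every partition $\CP$ with $t$ classes has $\zeta_{T_0}(\CP)\ge B_0-Kt$.
\end{lemma}
\begin{proof}
Fix a standard partition, and consider the dictionary in one of its classes. Let $L$ consist of its first position, the first and last positions of every entry, the first $Q_e$ positions of each light entry made from $P_e$ or $R_e$, and the first $2\ell+1$ positions of every other light entry. Then $|L|\le K'$ for some $K'=G\cdot2^{O(\sqrt\lambda)}$. Gaps made of filler are old, and so, by periodicity, are gaps within light entries. Every new interval therefore meets $L$ or lies within a heavy entry. It follows that $Z_1,Z_3\le K'+1$, and that the middle class has a packing of at least $Z_2-1-K'$ intervals within heavy entries.

Each of these intervals is new in any class that contains it. Indeed, an earlier occurrence would contain no filler, so it would lie within a single heavy entry. It would then be an earlier occurrence in the fixed middle class as well.

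Now pack the classes of $\CP$ with those of the above intervals that $\CP$ does not cut, and with the halves of the uncut test markers. Since $\varphi$ is unsatisfiable, no pair of integers opens all the gates of a test. By Lemma \ref{lem:test}, each uncut test adds $d_c$ more intervals. Each of the $t-1$ cuts destroys at most one interval per heavy entry and at most one test or marker per test row. Hence
\[
\zeta_{T_0}(\CP)\ge B_0-3(K'+1)-13N_b-(t-1)G(D+3).
\]
The lemma follows, as $D$ and $N_b/G$ are small.
\end{proof}

\begin{theorem}\label{th:seth}
Fix $\alpha>0$ and $0<\varepsilon<1$. Unless SETH fails, Problem \ref{prob} cannot be solved in $O(mn^{8/3-\varepsilon})$ time on tables with $n$ columns, $m=\lfloor n^\alpha\rfloor$ rows, and 33 symbols. Nor can the optimal cost be estimated in that time to within an additive error of $n^{\varepsilon/4}$.
\end{theorem}
\begin{proof}
The cost of a given partition can be computed in $\Ot(mn)$ time, so it suffices to prove the second claim. Let $\varphi$ be a $\kappa$-CNF formula on $\nu$ variables, and put $\alpha'=\max(0,\alpha-\varepsilon/4)$. Take the least $\lambda$ such that $8\lambda+\lfloor3\alpha'\lambda\rfloor-\lceil\varepsilon\lambda\rceil\ge\nu$. Then
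\begin{equation}\label{eq:nu}
\nu\ge(8+3\alpha-2\varepsilon)\lambda-O(1).
\end{equation}
Add unused variables and form $V_1,\ldots,V_4$, with $|V_3|=\lfloor3\alpha'\lambda\rfloor$ and with at least $\varepsilon\lambda$ unused variables in $V_4$. Every nonzero value of $\sat(i,j)$ is then at least $2^{\varepsilon\lambda}=n^{\varepsilon/3-o(1)}$. If some $d_c=0$, we report that $\varphi$ is satisfiable.

Otherwise we stack $T_0$ on the table $T_1$ of Lemma \ref{lem:force}, using disjoint alphabets and the bound $K$ of Lemma \ref{lem:robust}. Together they have $n^{\alpha'+o(1)}$ rows. We pad to $\lfloor n^\alpha\rfloor$ rows with one more symbol, which adds one to the $\zeta$ of each class. The alphabet has $14+18+1=33$ symbols.

Let $B=B_0+B_1$. By Lemmas \ref{lem:dual}, \ref{lem:force}, and \ref{lem:standard},
\begin{equation}\label{eq:cost}
\CH(\CP_{ij})=B-\sat(i,j)+O(1)\qquad(i\in I,\ j\in J).
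\end{equation}
If $\varphi$ is satisfiable, the optimum is therefore at most $B-n^{\varepsilon/3-o(1)}$. If not, standard partitions cost at least $B-O(1)$, and a nonstandard partition with $t$ classes costs at least $(B_0-Kt)+(B_1+Kt)=B$.

We can compute $B$ to within $O(1)$ from (\ref{eq:cost}), by parsing one standard partition and finding its $\sat(i,j)$ by enumeration. An estimate of the optimum to within $n^{\varepsilon/4}$ then decides whether $\varphi$ is satisfiable.

Building the table and computing $B$ take $mn^{1+o(1)}$ time. With the supposed algorithm, the total time is $2^{(8+3\alpha-3\varepsilon+o(1))\lambda}$. By (\ref{eq:nu}), this is $O(2^{(1-\eta)\nu})$ for some $\eta>0$ that depends on $\alpha$ and $\varepsilon$ but not on $\kappa$. This contradicts SETH.
\end{proof}

\section{Conclusion}
\label{sec:conc}

When cost is the number of LZ77 phrases, the cubic dynamic program is optimal among black-box algorithms over large alphabets. Reading the table saves a factor of about $n^{1/3}$, and under SETH no further polynomial factor can be saved, for any fixed polynomial relation between the numbers of rows and columns.

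Our theorems concern an unbounded window and do not account for the encoding of phrases, so they are not statements about the byte counts of gzip. We do not know how the exponent depends on the window size, or whether Theorem \ref{th:seth} holds for binary tables or for a constant number of rows.

Finally, the lower bounds apply to exact optimization and to small additive errors. They do not rule out faster algorithms with a constant relative error, which would give on-line training the guarantee that the greedy algorithms lack.

\begin{thebibliography}{99}

\bibitem{afi} T.~Akagi, M.~Funakoshi, and S.~Inenaga.
Sensitivity of string compressors and repetitiveness measures.
{\em Information and Computation}, 291, 2023.

\bibitem{bcr} H.~Bannai, P.~Charalampopoulos, and J.~Radoszewski.
Maintaining the size of LZ77 on semi-dynamic strings.
In {\em Proc.~35th CPM}, 2024.

\bibitem{bly} J.~Blocki, S.~Lee, and B.~S. Yepes Garcia.
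Differentially private compression and the sensitivity of LZ77.
Preprint, 2025.

\bibitem{bgk} I.~Boneh, S.~Golan, and M.~Kraus.
\~Optimal algorithm for fully dynamic LZ77.
arXiv:2502.12000, 2025.
Also circulated as {\em The complexity of dynamic LZ77 is $\tilde\Theta(n^{2/3})$}.

\bibitem{pzip} A.~L. Buchsbaum, D.~F. Caldwell, K.~W. Church, G.~S. Fowler, and S.~Muthukrishnan.
Engineering the compression of massive tables: An experimental approach.
In {\em Proc.~11th SODA}, 2000.

\bibitem{bfg} A.~L. Buchsbaum, G.~S. Fowler, and R.~Giancarlo.
Improving table compression with combinatorial optimization.
arXiv:cs/0203018, 2002. Extended abstract in {\em Proc.~13th SODA}.

\bibitem{fnv} P.~Ferragina, I.~Nitto, and R.~Venturini.
On optimally partitioning a text to improve its compression.
{\em Algorithmica}, 61(1), 2011. arXiv:0906.4692.

\bibitem{ip} R.~Impagliazzo and R.~Paturi.
On the complexity of $k$-SAT.
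{\em J.~Comput.~Syst.~Sci.}, 62(2), 2001.

\bibitem{ipz} R.~Impagliazzo, R.~Paturi, and F.~Zane.
Which problems have strongly exponential complexity?
{\em J.~Comput.~Syst.~Sci.}, 63(4), 2001.

\bibitem{inenaga} S.~Inenaga.
Tight bounds on the sensitivity of LZ77 under $k$ edits.
arXiv:2611.39263, 2026.

\bibitem{lz76} A.~Lempel and J.~Ziv.
On the complexity of finite sequences.
{\em IEEE Trans.~Inf.~Theory}, 22(1), 1976.

\bibitem{st} D.~D. Sleator and R.~E. Tarjan.
A data structure for dynamic trees.
{\em J.~Comput.~Syst.~Sci.}, 26(3), 1983.

\bibitem{sm} L.~J. Stockmeyer and A.~R. Meyer.
Word problems requiring exponential time.
In {\em Proc.~5th STOC}, 1973.

\bibitem{williams} R.~Williams.
A new algorithm for optimal 2-constraint satisfaction and its implications.
{\em Theoret.~Comput.~Sci.}, 348(2--3), 2005.

\bibitem{lz77} J.~Ziv and A.~Lempel.
A universal algorithm for sequential data compression.
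{\em IEEE Trans.~Inf.~Theory}, 23(3), 1977.

\end{thebibliography}

\end{document}
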